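# A LOWER BOUND AND A SHARP LOG LOG THRESHOLD FOR VISCOSITY APPROXIMATION WITH LINEAR SEMIGROUPS AND MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be linear $\alpha$-inverse strongly monotone operators on a real Hilbert space, $S(t)=e^{-tB}$, and $f(x)=kx$ with $0\le k<1$. We study Zhang's process

$$\begin{cases}x_{n+1}=\beta_nx_n+(1-\beta_n)z_n\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)S(t_n)(x_n-rAx_n),\end{cases}$$

where $0<r<2\alpha$, $\alpha_n\to0$ and $\beta_n\to\beta<1$. For a class of times including $t_n=n^\gamma$ ($\gamma>0$) and $t_n=\log(n+1)$, we construct $A,B$ on $\ell^2$ with a unique common zero for which the error attains, up to a constant, the bound given by the viscosity term alone. In particular, convergence is weak but not strong when $\sum\alpha_n<\infty$. For $t_n=1+\lfloor c\log_2\log_2(n+1)\rfloor$, $c>0$, such operators exist if and only if $c\ge1$. Whenever $1\le t_n\le n^{o(1)}$, they can exist only if $t_1,\dots,t_n$ change value at least $(1-o(1))\log_2\log_2n$ times.

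*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J26.

*Key words and phrases.* viscosity approximation, linear semigroup, inverse strongly monotone mapping, strong convergence, lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Let $\{S(t):t\ge0\}$ be a strongly continuous semigroup of nonexpansive self-mappings of $C$, with common fixed point set $F$. It is *uniformly asymptotically regular* if, for each $t\ge0$,

$$\|S(s+t)x-S(s)x\|\to0\qquad(s\to\infty)$$

uniformly on bounded sets. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

In 2000, Moudafi [9] obtained strong convergence to a fixed point of a nonexpansive mapping by mixing it with a contraction $f$. Song and Xu [11] treated uniformly asymptotically regular semigroups in this way. In 2012, Zhang [13] added a projected step and an averaging step:

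$$\begin{cases}x_{n+1}=\beta_nx_n+(1-\beta_n)z_n\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n).\end{cases}\tag{1.1}$$

Under conditions which include $t_n\to\infty$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Theorem 3.1 of [13] states that $x_n$ converges strongly to a point $q\in F\cap VI(C,A)$. If $f$ has coefficient $k$ and $f(q)=q$, the boundedness estimate in that proof gives

$$\|x_n-q\|\le\pi_n\|x_1-q\|,\qquad \pi_n=\prod_{j<n}\bigl[1-(1-k)(1-\beta_j)\alpha_j\bigr].\tag{1.2}$$

This decay comes entirely from the viscosity term.

For nonlinear mappings, the examples of Genel and Lindenstrauss [5] and Hundal [6] show that strong convergence can fail without such a term. For linear mappings one expects better. Baillon, Bruck and Reich [2] proved that the averaged iterates of one linear nonexpansive mapping converge strongly. Bauschke and Gao [4] and Bartz, Bauschke and Gao [3] allowed the averaging weights to vary. Ando, Miyamoto and Ozawa [1] proved that $T_n\cdots T_1$ converges strongly whenever $I\ge T_1\ge T_2\ge\dots\ge0$ are self-adjoint.

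The closest linear counterexamples known to us are the divergent products of orthogonal projections of Paszkiewicz [10], Kopecká and Müller [7], and Kopecká and Paszkiewicz [8]. There the order of the factors is designed as part of the example. In (1.1) the two steps alternate, and the times $t_n$ are prescribed.

In this paper we show that (1.2) is attained, up to a constant, by linear problems with a unique solution, already for $t_n=n$ and constant $r_n,\beta_n$. Hence $\sum\alpha_n=\infty$ cannot be omitted even for such problems. We then determine, for $1\le t_n\le n^{o(1)}$, how often the time must change for this to happen. At least $(1-o(1))\log_2\log_2n$ changes in the first $n$ steps are necessary, and a schedule with at most $\log_2\log_2(n+1)$ changes suffices.

## 2. Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence. From now on $C=H$, $r_n=r$, $f(x)=kx$, and the parameters satisfy

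$$\begin{gathered}0<r<2\alpha,\qquad 0\le k<1,\qquad \alpha_n,\beta_n\in[0,1),\qquad \alpha_n\to0,\\ \limsup_{n\to\infty}\beta_n<1,\qquad t_n\ge0,\qquad t_n\ge1\ \text{ for large }n.\end{gathered}\tag{2.1}$$

The choice $\alpha_n\equiv0$ is allowed.

A *linear pair* consists of two linear $\alpha$-inverse strongly monotone operators $A,B:H\to H$. Their norms are at most $1/\alpha$. We take $S(t)=e^{-tB}$, so that

$$F\cap VI(H,A)=Z:=\ker A\cap\ker B.$$

The point selected by $f$ is $q=0$. With $u_n=x_n/\pi_n$, the scheme (1.1) becomes

$$u_{n+1}=G_nu_n,\qquad G_n=(1-\lambda_n)I+\lambda_nS(t_n)(I-rA),\tag{2.2}$$

where

$$\lambda_n=\frac{(1-\beta_n)(1-\alpha_n)}{1-(1-k)(1-\beta_n)\alpha_n}\in(0,1],\qquad\inf_n\lambda_n>0.$$

If $\beta_n\to\beta$, then $\lambda_n\to1-\beta$.

**Lemma 2.1.** ([12]) *Suppose $d_n\ge0$ and $d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\delta_n\to0$. Then $d_n\to0$.*

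**Lemma 2.2.** *Let $(A,B)$ be a linear pair and put $D(x)=\|Ax\|+\|Bx\|$.*

(i) *The semigroup $S$ is nonexpansive and uniformly asymptotically regular.*

(ii) *$\|G_n\|\le1$ and $\|G_nx-x\|\le r\|Ax\|+t_n\|Bx\|$.*

(iii) *$\sum D(u_n)^2<\infty$ and $u_n\rightharpoonup P_Zu_1$. Both operators leave $Z^\perp$ invariant, and $u_n-P_Zu_1$ solves (2.2) in $Z^\perp$.*

*Proof.* We have

$$\frac d{ds}\|S(s)x\|^2\le-2\alpha\|S(s)Bx\|^2.\tag{2.3}$$

Thus $\|S(s)\|\le1$, and $\|S(s)Bx\|$ is nonincreasing in $s$. Integration gives $2\alpha s\|S(s)Bx\|^2\le\|x\|^2$. Hence $\|S(s+t)-S(s)\|\le t/\sqrt{2\alpha s}$, which proves (i).

For $y=x-rAx$ we have

$$\|y\|^2\le\|x\|^2-r(2\alpha-r)\|Ax\|^2.$$

Together with $\|S(t)x-x\|\le t\|Bx\|$, this gives (ii).

For $0\le s\le1$ we have $\|S(s)By\|\ge e^{-1/\alpha}\|By\|$. So (2.3) yields

$$\|S(t)y\|^2\le\|y\|^2-2\alpha e^{-2/\alpha}\|By\|^2,\qquad t\ge1.$$

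Also $\|Bx\|\le\|By\|+2\|Ax\|$. By convexity and $\inf\lambda_n>0$, there is $\kappa>0$ such that $\|G_nx\|^2\le\|x\|^2-\kappa D(x)^2$ whenever $t_n\ge1$. Therefore $\sum D(u_n)^2<\infty$, and all weak cluster points of $\{u_n\}$ lie in $Z$.

A linear nonexpansive operator has the same fixed vectors as its adjoint. Applying this to $I-\alpha A$ and $I-\alpha B$, we see that $A$ and $B$ map $H$ into $Z^\perp$. Thus $P_Zu_n=P_Zu_1$, and (iii) follows. □

Let $E$ be a linear subspace of $H$, not necessarily closed. A linear mapping $K:E\to E$ is *skew* if $\langle Kw,w\rangle=0$ for all $w\in E$. The next lemma is a form of the classical Yosida approximation.

**Lemma 2.3.** *If $K:E\to E$ is skew and $m>0$, there is a linear $m$-inverse strongly monotone operator $K_m$ on $H$ such that, for $w\in E$,*

$$\|K_mw\|\le\|Kw\|,\qquad\|K_mw-Kw\|\le m\|K^2w\|,\qquad\|K_m^2w\|\le\|K^2w\|.$$

*Proof.* Since $\|w+mKw\|=\|w-mKw\|$, the formula $U(w+mKw)=w-mKw$ defines a linear isometry on $(I+mK)E$. Extend it by continuity to the closure and by zero to the orthogonal complement. Put $K_m=(I-U)/(2m)$. The inequality $\|U\|\le1$ shows that $K_m$ is $m$-inverse strongly monotone and that $\|I-mK_m\|\le1$.

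From $K_m(w+mKw)=Kw$ we obtain $K_mw=(I-mK_m)Kw$, which gives the first estimate. The other two follow by applying the first to $Kw$ in the identities

$$Kw-K_mw=mK_mKw,\qquad K_m^2w=(I-mK_m)K_mKw.\qquad\square$$

Both of our examples come from the following lemma.

**Lemma 2.4.** *Let $\{t_n\}$ be nondecreasing, and let $K,L:E\to E$ be skew mappings on a subspace of a separable Hilbert space. Suppose that unit vectors $w_n\in E$, defined for large $n$, satisfy $w_n\rightharpoonup0$ and $\sum\varepsilon_n<\infty$, where*

$$\begin{aligned}\varepsilon_n={}&\|w_{n+1}-w_n+\lambda_n(K+t_nL)w_n\|\\&+\|K^2w_n\|+t_n\|LKw_n\|+t_n^2\|L^2w_n\|.\end{aligned}\tag{2.4}$$

*Then there are a linear pair on $\ell^2$ with $Z=\{0\}$ and a solution of (2.2) with $\inf_n\|u_n\|>0$.*

*Proof.* Put $m=4+\alpha+\alpha/r$. Choose $N$ with $t_N\ge1$ and $(m+1)\sum_{n\ge N}\varepsilon_n\le1/4$. In the notation of Lemma 2.3, let

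$$A=r^{-1}K_m,\qquad B=L_{mt_N}.$$

This is a linear pair because $rm\ge\alpha$ and $mt_N\ge\alpha$. For $w\in E$,

$$\begin{aligned}&S(t)(I-rA)w-(w-Kw-tLw)\\&\quad=S(t)(K-K_m)w+(I-S(t))Kw+(S(t)-I+tB)w+t(L-B)w.\end{aligned}$$

When $t\ge t_N$, Lemma 2.3 and Taylor's formula bound the norms of these four terms by

$$m\|K^2w\|,\qquad t\|LKw\|,\qquad\tfrac12t^2\|L^2w\|,\qquad mt^2\|L^2w\|.$$

Hence $\|G_nw_n-w_{n+1}\|\le(m+1)\varepsilon_n$ for $n\ge N$.

For $n<N$, Lemma 2.2(ii) gives $\|G_n-I\|\le2/m<1$, so $G_n$ is invertible. We can therefore choose $u_1$ so that $u_N=w_N$. Since $\|G_n\|\le1$, we get $\|u_n-w_n\|\le1/4$ for all $n\ge N$.

The weak limit $p=P_Zu_1$ then satisfies $\|p\|\le1/4$. So $\|u_n-p\|\ge1/2$ for $n\ge N$, and by monotonicity for all $n$. Restrict the pair to $Z^\perp$ and start at $u_1-p$. This separable space contains a weakly null sequence bounded away from zero, so it is isometric to $\ell^2$. □

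Finally, fix $\psi\in C_c^\infty(-1,1)$ of norm one in $L^2(\mathbb R)$, and put

$$\psi_{a,h}(s)=h^{-1/2}\psi\bigl((s-a)/h\bigr),\qquad a\in\mathbb R,\ h>0.$$

By scaling, each partial derivative of total order $i\le2$ in $s,a,h$ has $L^2(ds)$-norm $O(h^{-i})$. With a prime denoting $d/ds$,

$$\partial_a\psi_{a,h}=-\psi_{a,h}',\qquad h\,\partial_h\psi_{a,h}=-(s-a)\psi_{a,h}'-\tfrac12\psi_{a,h}.\tag{2.5}$$

## 3. Main results

Call a positive function $\tau\in C^\infty[1,\infty)$ *regular* if $\tau'>0$ and, as $s\to\infty$,

$$\tau(s)\to\infty,\qquad s|\tau''(s)|+s^2|\tau'''(s)|=O(\tau'(s)),\qquad\tau(s)=O\bigl(s^{11/10}\tau'(s)\bigr).\tag{3.1}$$

Examples are $s^\gamma$ for $\gamma>0$, $\log(s+1)$, and $1+c\log_2\log_2(s+1)$ for $c>0$.

**Theorem 3.1.** *Assume (2.1). Suppose that $\{\beta_n\}$ converges and that $t_n=\tau(n)$ with $\tau$ regular. Then there are a linear pair on $\ell^2$ with $F\cap VI(\ell^2,A)=\{0\}$, a point $x_1$ and $\delta>0$ such that the sequence (1.1) satisfies*

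$$\delta\pi_n\le\|x_n\|\le\|x_1\|\pi_n,\qquad n\ge1.\tag{3.2}$$

*This sequence converges weakly to $0$. It converges strongly if and only if $\sum\alpha_n=\infty$.*

*Proof.* We use a wave packet that follows the linearization of a transport equation, a device familiar from semiclassical analysis. The growth of $t_n$ will make the packet spread fast enough for its losses to be summable.

Take $E=C_c^\infty(1,\infty)\subset L^2(1,\infty)$. For smooth $v$, the mapping

$$X_vw=vw'+\tfrac12v'w$$

is skew on $E$. Put $\lambda=\lim\lambda_n$ and

$$g(s)=\frac{2}{3s\tau'(s)},\qquad K=\lambda^{-1}X_{1+g\tau},\qquad L=-\lambda^{-1}X_g.$$

Then $\lambda_n(K+t_nL)=X_{v_n}$, where

$$v_n(s)=\frac{\lambda_n}{\lambda}\bigl[1+g(s)(\tau(s)-\tau(n))\bigr].$$

By (3.1), $g'=O(g/s)$ and $g''=O(g/s^2)$. Also $\tau'(\xi)/\tau'(s)=1+O(|\xi-s|/n)$ for $\xi,s\in[n/2,2n]$. Write $d=s/n-1$. The mean value theorem gives, uniformly on this interval,

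$$\begin{gathered}v_n(s)=\frac{\lambda_n}{\lambda}\Bigl[1+\frac23d+O(d^2)\Bigr],\\ v_n'(s)=\frac{\lambda_n}{\lambda n}\Bigl[\frac23+O(|d|)\Bigr],\qquad v_n''(s)=O(n^{-2}).\end{gathered}\tag{3.3}$$

Starting from a large index $n_0$, define centres and widths by $s_{n_0}=n_0$, $h_{n_0}=1$ and

$$s_{n+1}=s_n+v_n(s_n),\qquad h_{n+1}=h_n\bigl(1+v_n'(s_n)\bigr).$$

Put $d_n=s_n/n-1$, so that $(n+1)d_{n+1}=nd_n+v_n(s_n)-1$. By (3.3) there are $\eta\in(0,1/4)$ and $M>0$, independent of $n_0$, such that $|d_n|\le\eta$ implies

$$|d_{n+1}|\le\Bigl(1-\frac1{6(n+1)}\Bigr)|d_n|+\frac{M|\lambda_n-\lambda|}{n+1}.$$

Choose $n_0$ so that, for $n\ge n_0$, we have $6M|\lambda_n-\lambda|\le\eta$ and $|v_n'|\le1/2$ on $[n/2,2n]$. Induction gives $|d_n|\le\eta$ and $h_n>0$. Lemma 2.1 then gives $d_n\to0$. Thus $v_n'(s_n)=(2/3+o(1))/n$, and

$$s_n/n\to1,\qquad h_n=n^{2/3+o(1)}.$$

Let $w_n=\psi_{s_n,h_n}$. For large $n$ it is a unit vector of $E$ supported in $[n/2,2n]$, so $w_n\rightharpoonup0$.

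We now estimate (2.4). Let $l_n(s)=v_n(s_n)+v_n'(s_n)(s-s_n)$. The increments of $s_n$ and $h_n$ are bounded. Hence Taylor's formula and (2.5) give

$$\|w_{n+1}-w_n+X_{l_n}w_n\|=O(h_n^{-2}).$$

On the support of $w_n$ we have $v_n-l_n=O(h_n^2/n^2)$ and $v_n'-l_n'=O(h_n/n^2)$. Therefore

$$\|X_{v_n-l_n}w_n\|=O(h_n/n^2).$$

So the first term in (2.4) is at most $n^{-4/3+o(1)}$.

Let each of $a,b$ be one of the functions $1+g\tau$ and $\tau(n)g$. By (3.1), their derivatives of order $i=0,1,2$ are $O(n^{1/10-i})$ on $[n/2,2n]$. Since

$$X_aX_bw=abw''+\bigl(\tfrac32ab'+\tfrac12a'b\bigr)w'+\bigl(\tfrac12ab''+\tfrac14a'b'\bigr)w,$$

the other three terms in (2.4) are $O(n^{1/5}h_n^{-2})$. Thus $\varepsilon_n\le n^{-17/15+o(1)}$, which is summable. Lemma 2.4 and (1.2) give (3.2).

Weak convergence follows from Lemma 2.2(iii). By (2.1), $\pi_n\to0$ exactly when $\sum\alpha_n=\infty$, which proves the last assertion. □

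Next we show that no such example exists when the time changes too rarely. Put

$$\nu(n)=\#\{j<n:t_{j+1}\ne t_j\}.$$

**Theorem 3.2.** *Assume (2.1). Suppose that $t_n=O(n^\epsilon)$ for every $\epsilon>0$ and that*

$$\liminf_{n\to\infty}\frac{\nu(n)}{\log_2\log_2n}<1.\tag{3.4}$$

*Then, for every linear pair on any real Hilbert space and every $x_1$, the sequence $x_n/\pi_n$ converges strongly to $P_Zx_1$. In particular, $\{x_n\}$ converges strongly whether or not $\sum\alpha_n$ diverges, and $\|x_n\|=o(\pi_n)$ if $Z=\{0\}$.*

*Proof.* By Lemma 2.2 we may assume $Z=\{0\}$. Then $u_n\rightharpoonup0$, $M=\sum D(u_n)^2$ is finite, and $\|u_n\|$ decreases to some $\rho\ge0$. We must prove $\rho=0$.

We first find an integer $m\ge0$ and an infinite set $\mathcal N\subset\mathbb N$ such that, with $\sigma=2^{-m-3}$ and $a_n=\lceil n^\sigma\rceil$,

$$\nu(n)-\nu(a_n)\le m,\qquad n\in\mathcal N.\tag{3.5}$$

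If there were none, then for every $m$ we would have $\nu(n)\ge\nu(a_n)+m+1$ for all large $n$. Replacing $n$ by $a_n$ lowers $\log_2\log_2n$ by at most $m+3$. Iteration would give

$$\nu(n)\ge\frac{m+1}{m+3}\log_2\log_2n-O(1)$$

for each fixed $m$, contrary to (3.4).

From now on $n\to\infty$ in $\mathcal N$. Put $T_n=r+\max_{i\le n}t_i$, so that $T_n=O(n^\epsilon)$ for every $\epsilon>0$. If $Q$ is a product of $j$ operators from $G_1,\dots,G_n$, Lemma 2.2(ii) and telescoping give

$$\|Qy-y\|\le jT_nD(y).\tag{3.6}$$

Say that a sequence of indices $p_n\in[a_n,n]$ has *exponent* $\gamma>0$ if there are vectors $y_n$ with

$$\|u_{p_n}-y_n\|\to0,\qquad D(y_n)=O(n^{-\gamma}).$$

*Claim. Suppose that $a_n\le p_n\le p_n'\le n$ and that $t_i$ is constant for $p_n\le i<p_n'$. If $\{p_n'\}$ has exponent $\gamma$, then $\{p_n\}$ has every exponent $\theta\in(0,\gamma/2)$.*

Write $p=p_n$, $p'=p_n'$ and $l=\lceil n^{2\theta}\rceil$, and let $y_n$ be the vectors associated with $\{p_n'\}$. For $0\le j\le\min\{l,p'-p\}$, put

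$$Q_j=G_{p+j-1}\cdots G_p,\qquad\Pi=G_{p'-1}\cdots G_p,$$

where empty products equal $I$. These operators commute, being polynomials in $S(t_p)(I-rA)$. By (3.6),

$$\|Q_ju_{p'}-u_{p'}\|\le2\|u_{p'}-y_n\|+lT_nD(y_n)\to0$$

uniformly in $j$. Consequently

$$\|u_p+u_{p+j}\|\ge\|\Pi(u_p+Q_ju_p)\|=\|u_{p'}+Q_ju_{p'}\|\ge2\rho-o(1).$$

Since $\|u_{p+j}\|\le\|u_p\|\to\rho$, the parallelogram law gives $\|u_p-u_{p+j}\|\to0$ uniformly in $j$.

If $p'-p\le l$, take $j=p'-p$. Then $y_n$ also approximates $u_p$. If $p'-p>l$, some $j<l$ satisfies $D(u_{p+j})^2\le M/l$, and we use $u_{p+j}$ in place of $y_n$. This proves the claim.

There are indices $b_n\in[n/2,n]$ with $D(u_{b_n})^2\le2M/n$, so $\{b_n\}$ has exponent $1/2$. By (3.5), $[a_n,b_n)$ splits into $m+1$ consecutive intervals, possibly empty, on which $t_i$ is constant. Applying the claim $m+1$ times, we see that $\{a_n\}$ has every positive exponent less than $2^{-m-2}=2\sigma$.

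Choose vectors $y_n$ for the exponent $3\sigma/2$, and put $\Pi_n=G_{a_n-1}\cdots G_1$. By (3.6), $\|\Pi_ny_n-y_n\|\to0$. Hence

$$\|\Pi_n^*y_n-y_n\|^2\le2\langle y_n,y_n-\Pi_ny_n\rangle\to0.$$

Since $\|y_n-u_{a_n}\|\to0$, we also have $y_n\rightharpoonup0$. Therefore

$$\rho^2=\lim\langle u_{a_n},y_n\rangle=\lim\langle u_1,\Pi_n^*y_n\rangle=\lim\langle u_1,y_n\rangle=0.\qquad\square$$

The last theorem shows that the constant $1$ in (3.4) is best possible and that the inequality must be strict.

**Theorem 3.3.** *Assume (2.1), let $c>0$, and let*

$$t_n=1+\lfloor c\log_2\log_2(n+1)\rfloor.$$

*There exist a linear pair on $\ell^2$ with $Z=\{0\}$, a point $x_1$ and $\delta>0$ satisfying (3.2) if and only if $c\ge1$. Consequently, (1.1) converges strongly for all linear pairs and all starting points if and only if $c<1$ or $\sum\alpha_n=\infty$.*

*Proof.* Since $\nu(n)\le t_n-1$, Theorem 3.2 applies when $c<1$.

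Let $c\ge1$. As in [6, 8, 10], we move a vector along an orthonormal sequence with summable losses. Here consecutive vectors are joined by a translation. The two generators will cancel on each such link at the first value of $t_n$ after the link has been crossed.

Put $\mu=2^{1/c}\in(1,2]$ and $N_j=\lceil2^{\mu^{j-1}}\rceil-1$. Then $t_n=j$ for $N_j\le n<N_{j+1}$. Define

$$M_j=\sum_{N_j\le n<N_{j+1}}\lambda_n,\qquad h_j=2^{\,j+2\mu^j/3}.$$

For large $j$, both $M_j$ and $N_{j+1}-N_j$ lie between fixed positive multiples of $2^{\mu^j}$. Choose $j_0$ so that $M_j\ge4h_j$ for $j\ge j_0$. We have

$$\frac{M_j}{h_j^2}=O(4^{-j}),\qquad\frac{h_j}{h_{j+1}}\le2^{-2(\mu-1)\mu^j/3},\qquad\frac{h_j}{h_{j-1}^2}\le2^{2-j}.\tag{3.7}$$

The last inequality is where $\mu\le2$ is used.

For $j\ge j_0$, the unit vectors $\psi_{0,h_j}$ and $\psi_{M_j,h_j}$ have disjoint supports. Let $Y_j$ be their orthogonal complement in $L^2(\mathbb R)$. With new orthonormal vectors $e_j$, form the Hilbert sum

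$$H=\bigoplus_{j\ge j_0}(\mathbb Re_j\oplus Y_j).$$

Identify its subspace $H_j=\mathbb Re_j\oplus Y_j\oplus\mathbb Re_{j+1}$ with $L^2(\mathbb R)$ by

$$e_j\leftrightarrow\psi_{0,h_j},\qquad e_{j+1}\leftrightarrow\psi_{M_j,h_j}.$$

Let $E_j\subset H_j$ correspond to $C_c^\infty(\mathbb R)$, and let $E$ be the linear span of all the $E_j$. The orthogonal projection $P_j$ onto $H_j$ maps $E$ into $E_j$. Thus

$$J_jw=(P_jw)',$$

with the derivative taken in $H_j$, defines a skew mapping on $E$. For $w\in E_j$ with $j>j_0$,

$$\begin{gathered}J_{j-1}w=\langle w,e_j\rangle J_{j-1}e_j,\qquad J_{j+1}w=\langle w,e_{j+1}\rangle J_{j+1}e_{j+1},\\ J_iw=0\quad\text{if }|i-j|\ge2.\end{gathered}\tag{3.8}$$

The derivative of either distinguished function in $H_i$ is orthogonal to both of them. So $J_ie_i$ and $J_ie_{i+1}$ belong to $Y_i$, and every $J_l$ with $l\ne i$ annihilates them.

Define

$$K=\sum_{i\ge j_0}(i+1)J_i,\qquad L=-\sum_{i\ge j_0}J_i.$$

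These sums are finite on each vector of $E$, and both mappings are skew. In $K+jL$ the coefficient of $J_{j-1}$ vanishes, so

$$(K+jL)w=J_jw+2J_{j+1}w,\qquad w\in E_j.\tag{3.9}$$

For $j>j_0$ and $N_j\le n<N_{j+1}$, set

$$s_n=\sum_{N_j\le i<n}\lambda_i,\qquad w_n=\psi_{s_n,h_j}\in E_j.$$

These unit vectors converge weakly to zero. In $H_j$ we have $w_{n+1}=\psi_{s_n+\lambda_n,h_j}$. This holds also at the last index of the block, where both sides equal $e_{j+1}$. Taylor's formula gives

$$\|w_{n+1}-w_n+\lambda_nJ_jw_n\|=O(h_j^{-2}).\tag{3.10}$$

Suppose first that $2h_j\le s_n\le M_j-2h_j$. Then $w_n$ and $J_jw_n$ are orthogonal to $e_j$ and $e_{j+1}$. By (3.8), only $J_j$ contributes to (2.4), and

$$\varepsilon_n=O(j^2h_j^{-2}).$$

Since $\inf\lambda_n>0$, the block contains only $O(h_j)$ other indices. For these, (3.8)–(3.10) bound the first term of (2.4) by $O(h_j^{-2}+h_{j+1}^{-1})$. The only products $J_iJ_lw_n$ that can be nonzero are

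$$J_{j-1}^2w_n,\quad J_j^2w_n,\quad J_{j+1}^2w_n,\quad J_{j-1}J_jw_n,\quad J_{j+1}J_jw_n.$$

Each such product has norm $O(h_i^{-1}h_l^{-1})=O(h_{j-1}^{-2})$. Thus, for these indices,

$$\varepsilon_n=O\bigl(h_{j+1}^{-1}+j^2h_{j-1}^{-2}\bigr).$$

Adding the two cases, we obtain

$$\sum_{N_j\le n<N_{j+1}}\varepsilon_n=O\Bigl(\frac{j^2M_j}{h_j^2}+\frac{h_j}{h_{j+1}}+\frac{j^2h_j}{h_{j-1}^2}\Bigr).$$

This is summable in $j$ by (3.7), so Lemma 2.4 and (1.2) give (3.2).

If $\sum\alpha_n<\infty$, the sequence just constructed is weakly null and bounded away from zero. If $\sum\alpha_n=\infty$, every linear pair gives strong convergence by (1.2). □

**Remark 3.4.** Theorem 3.1 applies to the times $1+c\log_2\log_2(n+1)$ for every $c>0$. So, for constant $\beta_n$ and $\alpha_n\equiv0$, rounding these times down restores strong convergence for all linear pairs exactly when $c<1$.

**Remark 3.5.** In general the two operators in the examples cannot both be self-adjoint. Suppose they are, and let $r<\alpha$, $\alpha_n\equiv0$, $\beta_n\equiv\beta$, and $t_n$ be nondecreasing. Then $T=I-rA$ is positive and invertible, and

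$$T^{1/2}G_nT^{-1/2}=\beta I+(1-\beta)T^{1/2}S(t_n)T^{1/2}$$

is a nonincreasing sequence of positive operators of norm at most one. By [1], $\{x_n\}$ converges strongly.

**Remark 3.6.** Our semigroups are uniformly asymptotically regular as defined in [13]. The proof in [13] also takes a supremum over all increments $t\ge0$. That is a stronger property, which we do not claim. None of our proofs depends on the convergence theorem of [13].
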